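\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\def\Tr{\mathrm{Tr}\,}
\def\Prob{\mathrm{Prob}}
\def\<{\langle}
\def\>{\rangle}
\def\supp{\mathrm{supp}\,}
\def\BS{{\rm BS}}
\def\sep{{\rm sep}}
\def\eps{\varepsilon}
\def\iE{{\cal E}}
\def\iD{{\cal D}}
\def\iK{{\cal K}}
\def\iM{{\cal M}}
\def\iT{{\cal T}}
\def\ot{\otimes}
\def\bfx{\mathbf{x}}
\def\Diag{\mathrm{Diag}}
\def\proof{{\it Proof:}\,\,}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\ \vskip 1cm
\centerline{\LARGE {\bf Limit relations for mixed state compression}}
\bigskip
\centerline{\LARGE {\bf and channel simulation per unit cost}}
\bigskip\bigskip

\begin{quote}
{\bf Abstract:} The optimal qubit rate for visible compression of mixed states
is determined, to leading order, for finite dimensional memoryless sources that
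emit $\sigma$ with probability $t\to0$ and $\rho$ otherwise. With shared
randomness, the rate divided by $t$ tends to the Belavkin-Staszewski relative
entropy. Without it, the rate divided by $t\log(1/t)$ tends to one minus the
fidelity. Both relations extend to single-letter asymptotic formulas for
arbitrary ensembles whose Holevo quantity tends to zero, provided that the
dimension is fixed and the eigenvalues stay away from zero. They also extend to
the simulation of a rarely used quantum channel, when the sender knows the times
of use and the idle output is invertible.
\end{quote}
\bigskip

\section{Introduction}

Csisz\'ar, Hiai and Petz \cite{CHP} considered a long row of systems in a state
$\rho$, a few of which are replaced by $\sigma$. They proved that each
replacement can carry $S(\sigma\|\rho)=\Tr\sigma(\log\sigma-\log\rho)$ nats of
information. In other words, the Umegaki relative entropy is a capacity per unit
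cost in the sense of Verd\'u \cite{Ve}; see \cite{DPW} for later developments.
Here we ask the reverse question. If a sender knows where the copies of $\sigma$
stand, how many qubits per copy must she transmit so that a receiver can prepare
the whole row?

This is an instance of the visible compression problem for mixed states
\cite{BCFJS,Ho1}. For a finite ensemble $\iE=\{p(x),\rho_x\}$ of $d\times d$
density matrices, let $R_0(\iE)$ be the least rate of quantum communication that
reproduces long strings with vanishing error in trace norm. Let $R(\iE)$ be the
least rate when shared randomness is free. No entanglement is shared in either
case. Both rates are at least the Holevo quantity
$$
\chi(\iE)=\sum_xp(x)S(\rho_x\|\bar\rho),\qquad \bar\rho=\sum_xp(x)\rho_x .
$$
The rate $R_0$ is a regularized entanglement of purification \cite{Hay,Ho2},
hence a limit of optimization problems of growing dimension. The equality
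$R=\chi$ holds for pure states \cite{Sch} and for commuting states
\cite{DVC,Wi1}, and Winter \cite{Wi1} conjectured it in general. Polloreno
\cite{Po} recently showed that it holds exactly when the quantum parts in the
Koashi-Imoto decomposition of the ensemble are pure. For most ensembles, then,
the rate is not the Holevo quantity, and the question is what replaces it.

Let $\iE_t$ be the ensemble in which $\sigma$ has probability $t$ and $\rho$ has
probability $1-t$. As $t\to0$, one has $\chi(\iE_t)/t\to S(\sigma\|\rho)$. We
prove that, for all density matrices $\sigma$ and $\rho$,
\begin{equation}\label{E:main}
\frac{R(\iE_t)}{t}\to S_\BS(\sigma\|\rho)
\qquad\mbox{and}\qquad
\frac{R_0(\iE_t)}{t\log(1/t)}\to1-F(\sigma,\rho).
\end{equation}
Here $F(\sigma,\rho)=\|\sigma^{1/2}\rho^{1/2}\|_1^2$ is the fidelity and
$$
S_\BS(\sigma\|\rho)=\left\{\begin{array}{ll}
\Tr\sigma\log(\sigma^{1/2}\rho^{-1}\sigma^{1/2})\quad&
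\mbox{if }\supp\sigma\le\supp\rho,\\
+\infty&\mbox{otherwise}\end{array}\right.
$$
is the Belavkin-Staszewski relative entropy.

The inequality $S\le S_\BS$ of \cite{HP} was a technical tool in \cite{CHP}. By
(\ref{E:main}), it compares the information that a copy of $\sigma$ can carry
with the communication needed to put that copy in place. For finite values the
inequality is strict unless the states commute \cite{HM}. The quantity $S_\BS$
is known to govern exact preparation from classical data \cite{Ma}, and also
tasks whose error is measured in maximal distance measures \cite{RLBT}. In
(\ref{E:main}) the messages are quantum, the block codes are arbitrary, and the
error is the ordinary trace distance. To our knowledge both limit relations are
new.

Section 2 proves the first relation. It also shows that classical messages are
asymptotically optimal whenever $\chi\to0$, if the dimension is fixed and the
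eigenvalues of all $\rho_x$ are bounded away from zero. Section 3 proves the
second relation, and the formula $R_0\sim\eps\log(1/\eps)$ as $\chi\to0$, where
$\eps$ is the mean infidelity between $\rho_x$ and $\bar\rho$. There the
dimension is again fixed, but the eigenvalue bound is needed only for
$\bar\rho$. In Section 4 the rare letter is replaced by a use of a quantum
channel and $\rho$ is assumed invertible. The geometric measure of entanglement
then appears as a communication cost.

\section{The limit relation with shared randomness}

Logarithms are natural, $h$ is the binary entropy, $I(\cdot\wedge\cdot)$ is the
quantum mutual information, and $P^\perp=I-P$. Standard facts, such as Uhlmann's
theorem, strong subadditivity and the inequalities of Pinsker and Fannes, can be
found in \cite{KLW}. We shall also use that $\sqrt{1-F}$ is a metric, that
$1-F(\alpha,\beta)\le S(\alpha\|\beta)$, and that
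\begin{equation}\label{E:ref}
\chi(\iE)\le\sum_xp(x)S(\rho_x\|\gamma)\qquad\mbox{for every state }\gamma .
\end{equation}
The standard purification of a state $\beta$ on $\iK=\mathbb C^d$ is the vector
$\sum_j\beta^{1/2}|j\>\ot|j\>$.

The source letters $X_1,\dots,X_n$ are independent with distribution $p$, and
all $p(x)$ are positive. A code of length $n$ consists of a finite valued random
variable $U$ independent of the source, states $\tau_{u,\bfx}$ of a message
system $M$ with Hilbert space $\iM$, and channels $\iD_u$ from $\iM$ to
$\iK^{\ot n}$. Its rate and its error are
$$
Q=\frac1n\log\dim\iM,\qquad
\xi=\sum_{\bfx}p(\bfx)\Big\|\sum_u\Prob(U=u)\,\iD_u(\tau_{u,\bfx})
-\rho_{x_1}\ot\dots\ot\rho_{x_n}\Big\|_1 .
$$
A number is achievable if it bounds the rates of a sequence of codes with
$n\to\infty$ and $\xi\to0$. The infimum of the achievable numbers is $R(\iE)$.
If $U$ is required to be constant, the infimum is $R_0(\iE)$.

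A {\it classical model} of $\iE$ is a finite decomposition
$\rho_x=\sum_wV(w|x)\beta_w$, where $V$ is a stochastic matrix and the $\beta_w$
are states. Let $C(\iE)$ be the infimum of $I(X\wedge W)$ over all classical
models, where $W$ is the output of $V$ on the input $X$. The classical reverse
Shannon theorem (\cite{BSST,DVC}, \cite[Theorem 9]{Wi1}) says the following. At
any rate above $I(X\wedge W)$, classical messages and shared randomness let the
receiver produce a string whose joint distribution with $X^n$ differs from that
of $W^n$ by $o(1)$ in total variation. The sender knows this string too. Since
the receiver can then prepare the states $\beta_w$, we have $R(\iE)\le C(\iE)$.

For two states, Matsumoto \cite{Ma} proved that
\begin{equation}\label{E:Ma}
S_\BS(\sigma\|\rho)=\min\Big\{S(\mu\|\nu):\
\sigma=\sum_w\mu(w)\beta_w,\ \rho=\sum_w\nu(w)\beta_w\Big\},
\end{equation}
where $\mu$ and $\nu$ are probability distributions. If
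$\supp\sigma\le\supp\rho$, the minimum is attained at
$\nu(w)\beta_w=\rho^{1/2}E_w\rho^{1/2}$, where the $E_w$ are the spectral
projections of $\rho^{-1/2}\sigma\rho^{-1/2}$ on the support of $\rho$. The
function $S_\BS$ is jointly lower semicontinuous, because it is the increasing
limit of the continuous functions $S_\BS(\sigma\|\rho+aI)$ as $a\downarrow0$.

\begin{thm}\label{T:1}
For arbitrary density matrices $\sigma$ and $\rho$,
$$
\lim_{t\to0}\frac{R(\iE_t)}t=\sup_{0<t<1}\frac{R(\iE_t)}t=S_\BS(\sigma\|\rho).
$$
\end{thm}

Four lemmas prepare the proof. The idea is that, at a low rate, the receiver can
nearly purify a typical output once he has measured the earlier ones. The sender
must spend a great deal of information to move that output away from its pure
state. To leading order, she can therefore influence only the classical outcomes
of the measurement.

Conditioning on measured outputs is borrowed from work on quantum Darwinism
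\cite{BPH,QR}. The first lemma combines it with the decoupling argument of
\cite{SW}.

\begin{lemma}\label{L:1}
Let $\iT$ be a channel from $\iM$ to $\iK^{\ot n}$ with outputs $B_1,\dots,B_n$.
Let its input be a state $\omega$, purified by a system $Z$. Fix $i$, measure
each of $B_1,\dots,B_{i-1}$ with a POVM $\{F_y\}$, and denote the string of
outcomes by $W$. Let $\beta_w$ be the state of $B_i$ given $W=w$, let
$\varphi_w$ be its standard purification, and put
$P=\bigoplus_w|\varphi_w\>\<\varphi_w|$. There is a channel $\Gamma$ from $\iM$
to the block diagonal states on $\bigoplus_w(\iK\ot\iK)$ such that
\begin{itemize}
\item[(a)] when the second factor $\iK$ is discarded, $\Gamma$ becomes the
channel that produces $W$ and $B_i$,
\item[(b)] $\Tr\Gamma(\omega)P^\perp\le I(Z\wedge B_i|W)$.
\end{itemize}
\end{lemma}

\proof
Dilate $\iT$ to an isometry and perform the measurements with the Kraus
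operators $F_y^{1/2}$. Let $E$ consist of the environment and all outputs other
than $B_i$. Given $W=w$, the state $\alpha$ of $ZB_iE$ is pure. The state
$\alpha_Z\ot\beta_w$ has a purification that is the product of a vector on $ZE'$
and $\varphi_w$ on $B_iB'$, with $E'$ as large as we like. By Uhlmann's theorem,
some isometry from $E$ to $B'E'$ gives $\alpha$ the fidelity
$$
F(\alpha_{ZB_i},\alpha_Z\ot\beta_w)\ge1-I(Z\wedge B_i|W=w)
$$
with this purification. Let $\Gamma$ apply that isometry after the outcome $w$
and then discard $E'$. For outcomes of probability zero, choose $\beta_w$ and
the isometry arbitrarily. Property (a) is clear, and (b) follows by averaging
over $w$. \qed

The next lemma uses a comparison of relative entropy with the Kubo-Mori norm, as
in \cite{GR}.

\begin{lemma}\label{L:2}
There are a POVM $\{F_y\}$ on $\iK$ and a constant $c$, depending only on $d$,
with the following property. If a state $\alpha$ of $ZB$ satisfies
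$\alpha_B\ge\kappa I$ with $\kappa>0$, and $Y$ is the outcome of measuring $B$,
then $I(Z\wedge B)\le(c/\kappa)\,I(Z\wedge Y)$.
\end{lemma}

\proof
For a positive definite $\gamma$, define a Hilbert norm on Hermitian matrices by
$$
\|\Delta\|_\gamma^2=\int_0^\infty\Tr\Delta(\gamma+r)^{-1}\Delta(\gamma+r)^{-1}\,dr .
$$
This expression is decreasing in $\gamma$ and homogeneous of degree $-1$ in
$\gamma$. If $\gamma$ and $\gamma+\Delta$ are states, Taylor's formula and
$\gamma+s\Delta\ge(1-s)\gamma$ give
\begin{equation}\label{E:KM}
S(\gamma+\Delta\|\gamma)=\int_0^1(1-s)\|\Delta\|^2_{\gamma+s\Delta}\,ds
\le\|\Delta\|_\gamma^2 .
\end{equation}
Take a POVM whose elements form a basis of the Hermitian matrices, and let
$\{G_y\}$ be the dual basis. We may assume that $\alpha_Z$ is invertible. Write
$$
\Delta=\alpha-\alpha_Z\ot\alpha_B=\sum_y\Delta_y\ot G_y,\qquad
\Delta_y=\mathrm{Tr}_B\,\Delta(I\ot F_y).
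$$
By (\ref{E:KM}) and the triangle and Schwarz inequalities,
$$
I(Z\wedge B)\le\frac1\kappa\|\Delta\|^2_{\alpha_Z\ot I}
\le\frac1\kappa\Big(\sum_y\Tr G_y^2\Big)\sum_y\|\Delta_y\|^2_{\alpha_Z}.
$$
The state of $ZY$ and the product of its marginals are block diagonal. All their
blocks are at most $\alpha_Z$, and the blocks with index $y$ differ by
$\Delta_y$. The equality in (\ref{E:KM}) therefore yields
$I(Z\wedge Y)\ge\frac12\sum_y\|\Delta_y\|^2_{\alpha_Z}$. \qed

Now fix a code of rate $Q$ and error $\xi$, and a number $0<\theta<1$. Let
$\omega_u$ be the average message given $U=u$, and let $\tau_{u,i,x}$ be the
average message given $U=u$ and $X_i=x$. Let $\iT_u$ be $\iD_u$ followed by the
noise $\beta\mapsto(1-\theta)\beta+\theta I/d$ on every output. Lemma \ref{L:1},
applied to $\iT_u$, $\omega_u$ and the POVM of Lemma \ref{L:2}, gives channels
$\Gamma_{u,i}$. Put
\begin{equation}\label{E:zeta}
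\zeta_x=\bigoplus_{u,i}\frac{\Prob(U=u)}n\,\Gamma_{u,i}(\tau_{u,i,x}),
\qquad\bar\zeta=\sum_xp(x)\zeta_x .
\end{equation}
The blocks are now labelled by $w=(u,i,y_1,\dots,y_{i-1})$, and again we write
$P=\bigoplus_w|\varphi_w\>\<\varphi_w|$. With $c_d=cd$ we have
\begin{equation}\label{E:two}
\sum_xp(x)S(\zeta_x\|\bar\zeta)\le Q,\qquad
\Tr\bar\zeta P^\perp\le\frac{c_dQ}\theta .
\end{equation}
The first inequality follows from monotonicity and the independence of the
letters:
$$
\sum_iI(X_i\wedge M|U)\le I(X^n\wedge M|U)\le nQ .
$$
For the second, note that the noise makes every conditional state of $B_i$ at
least $\theta I/d$. Hence Lemma \ref{L:2} and the chain rule give, for each $u$,
$$
\sum_iI(Z\wedge B_i|Y_1\dots Y_{i-1})\le\frac{c_d}\theta\,I(Z\wedge Y^n)
\le\frac{c_d}\theta\,S(\omega_u)\le\frac{c_d}\theta\,nQ .
$$

To exploit (\ref{E:two}) we need a Pinsker inequality that improves when the
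second state is concentrated on a subspace. It belongs to the family of
refinements found in \cite{OW,MSW}, and we include a proof.

\begin{lemma}\label{L:3}
Let $\tau$ and $\omega$ be states and let $P$ be a projection with
$\Tr\omega P^\perp\le\delta$, where $0<\delta<1$. Put $L=\log(1/\delta)$,
$D=S(\tau\|\omega)$, $q=\Tr\tau P^\perp$ and $\Delta=\tau-\omega$. Then
\begin{itemize}
\item[(a)] $D\ge q(L+\log q-1)\ge qL-1$,
\item[(b)] $\|P^\perp\Delta P\|_1\le\sqrt{D/L}$ and
$\|P^\perp\Delta P^\perp\|_1\le2\sqrt{D/L}$.
\end{itemize}
\end{lemma}

\proof
Measuring $P$ gives $D\ge q\log(q/\delta)+(1-q)\log(1-q)$, which implies (a).

For (b), consider first $2\times2$ states $\tau'$ and $\omega'$ such that
$\omega'$ has an eigenvalue at most $\delta$. We claim that
\begin{equation}\label{E:qubit}
S(\tau'\|\omega')\ge L\,\|\tau'-\omega'\|^2
\end{equation}
in the operator norm. Let $a$ and $b$ be their Bloch vectors and put $r=|b|$.
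The case $r=1$ is trivial. We have $\log2-S(\tau')=G(|a|^2)$ with the convex
function $G(z)=\sum_{k\ge1}z^k/(2k(2k-1))$. Thus
$$
S(\tau'\|\omega')=G(|a|^2)-G(r^2)-2G'(r^2)\,b\cdot(a-b)\ge G'(r^2)\,|a-b|^2 .
$$
Since $|a-b|=2\|\tau'-\omega'\|$ and
$4G'(r^2)=\frac1r\log\frac{1+r}{1-r}\ge\log\frac2{1-r}\ge L$, the claim follows.

Choose a contraction $T=PTP^\perp$ with $\Tr\Delta T=\|P^\perp\Delta P\|_1$. The
map
$$
\gamma\mapsto\begin{pmatrix}\Tr\gamma P&\Tr\gamma T^*\\
\Tr\gamma T&\Tr\gamma P^\perp\end{pmatrix}
$$
is a channel, because the Choi matrix
$\left(\begin{smallmatrix}P&T\\T^*&P^\perp\end{smallmatrix}\right)$ of its dual
is positive. The image of $\omega$ has an eigenvalue at most $\delta$, so
monotonicity and (\ref{E:qubit}) give the first bound. In the same way, measuring
a projection $P'\le P^\perp$ gives $|\Tr\Delta P'|\le\sqrt{D/L}$. Apply this to
the supports of the positive and negative parts of $P^\perp\Delta P^\perp$. \qed

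\begin{lemma}\label{L:4}
There is $Q_d>0$, depending only on $d$, such that the following holds. If
$R(\iE)<Q\le Q_d$, then some ensemble $\{p(x),\rho'_x\}$ has a classical model
with $I(X\wedge W)\le Q$ and satisfies
$$
\sum_xp(x)\|\rho_x-\rho'_x\|_1^2\le\frac{300\,Q}{\log(1/Q)} .
$$
\end{lemma}

\proof
Take a code of rate at most $Q$ with a small error $\xi$, and form
(\ref{E:zeta}) with $\theta=Q^{2/3}$. For small $Q$ we have
$\Tr\bar\zeta P^\perp\le\delta:=Q^{1/4}$. Let $V(w|x)$ be the trace of the block
$w$ of $\zeta_x$, and put $\rho'_x=\sum_wV(w|x)\beta_w$. Then
$I(X\wedge W)\le Q$ by (\ref{E:two}).

Let $\tilde\rho_x$ be the marginal of $\zeta_x$ on the first factor $\iK$. It is
the noisy output at a random position, given that the letter there is $x$.
Therefore
\begin{equation}\label{E:tilde}
\Big(\sum_xp(x)\|\tilde\rho_x-\rho_x\|_1^2\Big)^{1/2}\le\sqrt{2\xi}+2\theta .
\end{equation}
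For a Hermitian $H$ on $\iK$ with $\|H\|\le1$, put
$T=\bigoplus_w\big(H-(\Tr\beta_wH)I\big)\ot I$. Then $\|T\|\le2$ and
$\Tr\zeta_xT=\Tr H(\tilde\rho_x-\rho'_x)$. We have $PTP=0$ because $\varphi_w$
purifies $\beta_w$. We also have $\Tr\bar\zeta T=0$, because $\beta_w$ is the
conditional state of the first factor in $\bar\zeta$. Lemma \ref{L:3}(b), applied
to $\Tr(\zeta_x-\bar\zeta)T$, now gives
\begin{equation}\label{E:close}
\|\tilde\rho_x-\rho'_x\|_1^2\le\frac{64\,S(\zeta_x\|\bar\zeta)}{\log(1/\delta)} .
\end{equation}
The mean of the right-hand side is at most $256\,Q/\log(1/Q)$. If $Q_d$ and then
$\xi$ are small enough, the bound in (\ref{E:tilde}) is below
$(Q/\log(1/Q))^{1/2}$. The triangle inequality finishes the proof, as
$17^2<300$. \qed

{\it Proof of Theorem \ref{T:1}}:
Use an optimal decomposition in (\ref{E:Ma}) as a classical model of $\iE_t$. By
(\ref{E:ref}) it has $I(X\wedge W)\le tS(\mu\|\nu)$, so
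$R(\iE_t)\le tS_\BS(\sigma\|\rho)$ for every $t$.

Suppose that $R(\iE_t)<Kt$ along a sequence $t\to0$, where $K<\infty$. Lemma
\ref{L:4} with $Q=Kt$ gives a classical model of two states $\sigma'$ and
$\rho'$ with
$$
t\|\sigma-\sigma'\|_1^2+(1-t)\|\rho-\rho'\|_1^2=o(t).
$$
Hence $\sigma'\to\sigma$ and $\rho'\to\rho$. Let $\mu$ be the distribution of
$W$ given the rare letter, and let $\nu$ be its unconditional distribution. By
(\ref{E:Ma}),
$$
K\ge\frac{I(X\wedge W)}t\ge S(\mu\|\nu)
\ge S_\BS\big(\sigma'\,\|\,t\sigma'+(1-t)\rho'\big).
$$
Lower semicontinuity gives $K\ge S_\BS(\sigma\|\rho)$. \qed

For an example, let $\rho=\Diag(1-a,a)$ and let $\sigma$ be the pure state with
vector $(\sqrt{1-a},\sqrt a)$. Then $S(\sigma\|\rho)=h(a)$, whereas
$S_\BS(\sigma\|\rho)=\log2$. Each copy of $\sigma$ costs a full qubit in the
limit, however small $a>0$ is. In particular, $R/\chi$ is unbounded on pairs of
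qubit states.

With unlimited entanglement, classical messages of rate $\chi$ suffice
\cite{BDHSW}, and the cost per copy falls to $S(\sigma\|\rho)$. Entanglement at a
rate $s=s(t)\to0$ gives no such saving for classical messages, however slowly
$s$ decreases. Indeed, let the message have rate $Q\le Kt$ and let the receiver's
share of the entangled state have dimension at most $e^{ns}$. Count this share
as a part of $M$. The first inequality in (\ref{E:two}) is unchanged, and the
second holds with $Q+s$ in place of $Q$. Take $\theta=(Kt+s)^{1/2}$ and
$\xi\le t^2$. Then (\ref{E:tilde}), with the noise estimated separately for each
letter, and (\ref{E:close}) again give $\sigma'\to\sigma$ and $\rho'\to\rho$. So
$K\ge S_\BS(\sigma\|\rho)$.

Lemma \ref{L:4} is uniform in the ensemble, and the next theorem takes advantage
of this. The alphabets and the probabilities may vary along the sequence.

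\begin{thm}\label{T:2}
Fix $d$ and $\lambda>0$. Along any sequence of ensembles of $d\times d$ density
matrices with $\rho_x\ge\lambda I$ for all $x$ and with $0<\chi(\iE)\to0$,
$$
\frac{R(\iE)}{C(\iE)}\to1 .
$$
\end{thm}

\proof
Choose a polytope of states that contains all states $\gamma\ge\lambda I/2$ in
its interior. For such $\gamma$, let $\mu_\gamma$ be the distribution on the
vertices that has barycenter $\gamma$ and maximal entropy. This is the mean value
parametrization of an exponential family, so $\mu_\gamma$ is strictly positive
and smooth in $\gamma$. By compactness there is $K=K(d,\lambda)$ such that
$$
S(\mu_\gamma\|\mu_{\gamma'})\le K\|\gamma-\gamma'\|_1^2
\qquad(\gamma,\gamma'\ge\lambda I/2).
$$
Pinsker's inequality gives $\sum_xp(x)\|\rho_x-\bar\rho\|_1^2\le2\chi$. Hence
$\chi\le R\le C\le2K\chi$, and in particular $0<R\to0$.

Fix $0<a<1$ and apply Lemma \ref{L:4} with $Q=(1+a)R$. We get a model $V$ of
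states $\rho'_x$, with output distribution $\nu$, such that
$\eta:=\sum_xp(x)\|\rho_x-\rho'_x\|_1^2=o(R)$. We now correct it to an exact model
of $\iE$. Call $x$ good if $\|\rho_x-\rho'_x\|_1\le a\lambda/2$. For good $x$,
$$
\rho_x=(1-a)\rho'_x+a\gamma_x,\qquad
\gamma_x:=\rho_x+\frac{1-a}a(\rho_x-\rho'_x)\ge\frac\lambda2I .
$$
Assign the distribution $(1-a)V(\cdot|x)\oplus a\mu_{\gamma_x}$ to a good letter
and $0\oplus\mu_{\rho_x}$ to any other letter. The letters that are not good have
total probability at most $4\eta/(a\lambda)^2$. Using (\ref{E:ref}) with the
reference distribution $(1-a)\nu\oplus a\mu_{\bar\rho}$, we obtain
$$
C\le Q+aK\Big(4\chi+\frac{2\eta}{a^2}\Big)
+\frac{4\eta}{(a\lambda)^2}\Big(\log\frac1a+4K\Big).
$$
Thus $\limsup C/R\le1+a+4Ka$, and $a$ was arbitrary. \qed

For an ensemble of two states the answer is explicit:
\begin{equation}\label{E:binary}
C(\iE)=\sum_xp(x)S_\BS(\rho_x\|\bar\rho).
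\end{equation}
Indeed, (\ref{E:Ma}) gives the inequality $\ge$. The two matrices
$\bar\rho^{-1/2}\rho_x\bar\rho^{-1/2}$ have the same spectral projections, so one
model attains both minima.

\section{The limit relation without shared randomness}

The sender can always transmit purifications of her states by Schumacher
compression \cite{BCFJS,Ho1}. Fix a state $\beta$, and choose purifications of
the $\rho_x$ in $\iK\ot\iK$ that are as close as possible to the standard
purification of $\beta$. Their mixture has weight
$\eps_\beta=1-\sum_xp(x)F(\rho_x,\beta)$ orthogonal to that vector. Hence
\begin{equation}\label{E:up}
R_0(\iE)\le h(\eps_\beta)+2\eps_\beta\log d .
\end{equation}
We show that, in the two limits below, no block code improves on this scheme to
leading order. Put
$$
\eps(\iE)=1-\sum_xp(x)F(\rho_x,\bar\rho).
$$

\begin{thm}\label{T:3}
{\rm(a)} For arbitrary density matrices $\sigma$ and $\rho$,
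$$
\lim_{t\to0}\frac{R_0(\iE_t)}{t\log(1/t)}=1-F(\sigma,\rho).
$$
{\rm(b)} Fix $d$ and $\lambda>0$. Along any sequence of ensembles of $d\times d$
density matrices with $\bar\rho\ge\lambda I$ and $0<\chi(\iE)\to0$,
$$
\frac{R_0(\iE)}{\eps(\iE)\log(1/\eps(\iE))}\to1 .
$$
\end{thm}

Without shared randomness, the decoder must itself produce nearly independent
outputs. The measurement of Section 2 then becomes unnecessary, and a single pure
state takes the place of the family $\varphi_w$.

\begin{lemma}\label{L:5}
Let $\varphi$ be the standard purification of $\bar\rho$, and put
$P=|\varphi\>\<\varphi|$. There are states $\zeta_x$ on $\iK\ot\iK$, with first
marginals $\rho_x$ and mean $\bar\zeta$, such that
$$
\sum_xp(x)S(\zeta_x\|\bar\zeta)\le R_0(\iE),\qquad
\Tr\bar\zeta P^\perp\le2R_0(\iE).
$$
\end{lemma}

\proof
Take codes with constant $U$ such that $n\to\infty$, $\xi\to0$ and
$Q\to R_0(\iE)$. Apply Lemma \ref{L:1} to the decoder and the average message,
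with the trivial POVM $\{I\}$. This gives channels $\Gamma_i$ into the states on
$\iK\ot\iK$. Put $\zeta_x=\frac1n\sum_i\Gamma_i(\tau_{i,x})$, where $\tau_{i,x}$
is the average message given $X_i=x$. As in (\ref{E:two}), the Holevo quantity of
these states is at most $Q$. Their first marginals tend to $\rho_x$.

The state of $B^n$ is within $\xi$ of $\bar\rho^{\ot n}$. Strong subadditivity
and the Fannes inequality give
$$
\sum_iI(Z\wedge B_i)\le I(Z\wedge B^n)+\sum_iS(B_i)-S(B^n)\le2nQ+o(n).
$$
The standard purification of the state of $B_i$ tends to $\varphi$, uniformly in
$i$. Lemma \ref{L:1}(b) therefore gives $\Tr\bar\zeta P^\perp\le2Q+o(1)$. The
dimension is fixed and the Holevo quantity is continuous, so a limit point of the
$\zeta_x$ has the stated properties. \qed

{\it Proof of Theorem \ref{T:3}}:
The upper bounds follow from (\ref{E:up}), with $\beta=\rho$ in (a) and
$\beta=\bar\rho$ in (b). For the latter, note that $0<\eps\le\chi\to0$.

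For the lower bounds, take the states of Lemma \ref{L:5} and write
$$
D_x=S(\zeta_x\|\bar\zeta),\qquad q_x=\Tr\zeta_xP^\perp,\qquad
f_x=\sqrt{1-F(\rho_x,\bar\rho)} .
$$
Monotonicity of the fidelity gives $f_x^2\le q_x$.

(a) Sending the letters themselves shows that $R_0\le h(t)$, so we may use Lemma
\ref{L:3}(a) with $\delta=2h(t)$. For the rare letter $x$ it gives
$$
\frac{R_0}t\ge D_x\ge\big(1-F(\sigma,\bar\rho)\big)\log\frac1{2h(t)}-1 .
$$
The claim follows, since $\bar\rho\to\rho$ and $\log(1/2h(t))\sim\log(1/t)$.

(b) Put $\delta=2R_0>0$ and $L=\log(1/\delta)$. By (\ref{E:up}),
$L\ge(1-o(1))\log(1/\eps)\to\infty$. Put $L'=L-2\log L-1$. If $q_x>L^{-2}$, then
Lemma \ref{L:3}(a) gives
\begin{equation}\label{E:large}
f_x\le\sqrt{q_x}\le\sqrt{D_x/L'} .
\end{equation}

Suppose now that $q_x\le L^{-2}$, and let $v=P^\perp(\zeta_x-\bar\zeta)\varphi$.
Lemma \ref{L:3}(b) gives $\|v\|^2\le D_x/L$. Positivity of $\zeta_x$ and
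$\bar\zeta$ gives $\|v\|^2\le2(q_x+\delta)$, which is less than $1$ for large $L$.
Consider the unit vector
$$
\psi=\sqrt{1-\|v\|^2}\,\varphi+v
$$
and its first marginal $\gamma$. Then $1-F(\gamma,\bar\rho)\le\|v\|^2$. The
matrices $\zeta_x-\bar\zeta$ and $|\psi\>\<\psi|-P$ differ from
$|v\>\<\varphi|+|\varphi\>\<v|$ by at most $2(q_x+\delta)$ and $4\|v\|^2$ in
trace norm, respectively. Taking marginals, we find
$$
\|\gamma-\rho_x\|_1\le10(q_x+\delta).
$$
Moreover $\|\rho_x-\bar\rho\|_1\le2f_x\le2/L$, so $\rho_x\ge\lambda I/2$ for
large $L$. By (\ref{E:KM}),
$$
1-F(\gamma,\rho_x)\le S(\gamma\|\rho_x)\le\frac2\lambda\|\gamma-\rho_x\|_1^2 .
$$
The triangle inequality for $\sqrt{1-F}$ yields
\begin{equation}\label{E:small}
f_x\le\sqrt{D_x/L}+10\sqrt{2/\lambda}\,(q_x+\delta).
\end{equation}

The sum of $p(x)(q_x+\delta)^2$ over the letters with $q_x\le L^{-2}$ is at most
$2\delta(L^{-2}+\delta)=o(R_0/L)$. Combining (\ref{E:large}) and (\ref{E:small})
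by Minkowski's inequality, we arrive at
$$
\sqrt\eps=\Big(\sum_xp(x)f_x^2\Big)^{1/2}
\le\sqrt{R_0/L'}+o\big(\sqrt{R_0/L}\,\big).
$$
Hence $R_0\ge(1-o(1))\,\eps L\ge(1-o(1))\,\eps\log(1/\eps)$. \qed

Weak signals illustrate Theorems \ref{T:2} and \ref{T:3} together. Let
$\rho=\Diag(r_1,\dots,r_d)$ be invertible, let $\Delta\ne0$ be Hermitian and
traceless, and give the states $\rho\pm t\Delta$ equal probabilities. For a mean
$m$, put $J_m=\sum_{j,k}|\Delta_{jk}|^2/m(r_j,r_k)$. Expanding $\chi$,
(\ref{E:binary}) and $\eps$ to second order as $t\to0$, we get
$$
\chi\sim\frac{t^2}2J_{\rm logarithmic},\qquad
R\sim\frac{t^2}2J_{\rm harmonic},\qquad
R_0\sim\frac{t^2}2\log\frac1t\;J_{\rm arithmetic}.
$$
The Holevo quantity is governed by the Kubo-Mori metric. The two compression
rates are governed by the largest and the smallest of the monotone metrics
classified in \cite{Pe}.

\section{Channel simulation per unit cost}

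Preparing $\sigma$ amounts to simulating a constant channel. We now allow an
arbitrary finite dimensional channel ${\cal N}$ from a system $A'$ to $B$. Its
input is a part of a pure state $\psi$ of $AA'$, and in this section
$\sigma=(\mathrm{id}\ot{\cal N})(\psi)$ is a state of $AB$. We may assume that
$\sigma_A$ is invertible.

Each position is active ($X_i=1$) with probability $t$, and idle ($X_i=0$)
otherwise. The sender knows the active positions, and at each of them she holds
the part $A'$ of a fresh copy of $\psi$. She produces the message from these
systems by a channel that depends on $u$ and $\bfx$. The reference systems $A_i$
and the outputs $B_i$ should end up in the product state that has $\sigma$ at the
active positions and $\rho$ at the idle ones. The error is the trace distance
from that state, averaged over $\bfx$. Let $R(t)$ and $R_0(t)$ be the optimal
rates with and without shared randomness. The general formulas for such rates
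involve a regularization \cite{BDHSW}.

Define
$$
S_\sep(\sigma\|\rho)=\inf\Big\{\sum_wS\big(a_w\|\nu(w)\sigma_A\big):\
\sigma=\sum_wa_w\ot\beta_w,\ \rho=\sum_w\nu(w)\beta_w\Big\}.
$$
The sums are finite, the $a_w$ are positive matrices, the $\beta_w$ are states
and $\nu$ is a probability distribution. The formula
$S(a\|b)=\Tr a(\log a-\log b)$ is used also for unnormalized matrices. For
invertible $\rho$, the infimum is finite exactly when $\sigma$ is separable. For
trivial $A$ it equals $S_\BS(\sigma\|\rho)$, by (\ref{E:Ma}).

\begin{thm}\label{T:4}
Let $\rho$ be invertible. As $t\to0$,
\begin{itemize}
\item[(a)] $R(t)/t\to S_\sep(\sigma\|\rho)$,
\item[(b)] $R(t)/(t\log(1/t))\to
1-\max\{F(\sigma,\gamma):\gamma\mbox{ is a separable state}\}$,
\item[(c)] $R_0(t)/(t\log(1/t))\to
1-\max\{F(\sigma,\alpha\ot\rho):\alpha\mbox{ is a state of }A\}$.
\end{itemize}
\end{thm}

The limit in (b) is the geometric measure of entanglement of $\sigma$, see
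\cite{SKB}. If the input marginal of $\psi$ is invertible, the cost per use thus
stays bounded precisely for entanglement breaking channels.

\proof
We begin with the codes. For (a), fix a decomposition as in the definition of
$S_\sep$. Since $\sum_wa_w=\sigma_A$, there is a measurement of $A'$ whose
outcome $w$ leaves $A$ in the unnormalized state $a_w$. At an idle position, draw
$w$ from $\nu$. Together these define one measurement on the sender's half of the
vector $\sqrt{1-t}\,|00\>\oplus\sqrt t\,\psi$. Winter's theorem \cite{Wi2} says
that, with shared randomness, the outcomes of a repeated measurement can be
conveyed at any rate above their mutual information with the reference, and that
their joint state with the reference is preserved asymptotically. Measuring on
the reference which positions are active turns this protocol into one for our
source. The receiver prepares the states $\beta_w$. The mutual information in
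question is
$$
I(XA\wedge W)\le t\sum_wS\big(a_w\|\nu(w)\sigma_A\big).
$$

For (b), let the maximum $F_*$ be attained at $\sum_w\pi_w\alpha_w\ot\beta_w$,
with $\alpha_w$ and $\beta_w$ pure and with zero weights allowed. Purify this
state by a register holding $w$. Uhlmann's theorem and the Schwarz inequality
give a decomposition $\sigma=\sum_w|s_w\>\<s_w|$ such that
$$
\sum_w\<s_w|I\ot\beta_w|s_w\>\ge F_* .
$$
At an active position the sender obtains $w$ and $s_w$ by an instrument on $A'$.
As $\rho$ is invertible, we can add further pure states $\beta_w$ and write
$\rho=\sum_w\nu(w)\beta_w$ with all $\nu(w)>0$. Consider the classical channel
that copies $w$ at an active position and draws it from $\nu$ at an idle one. Its
mutual information is at most $t\log(1/\min\nu)$ by (\ref{E:ref}), so both parties
can obtain its output at rate $O(t)$.

The sender now prepares $\beta_w$ at the idle positions. At every position she
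applies a unitary that takes $\beta_w$ to one fixed pure state. Up to the
vanishing error of the classical simulation, the resulting systems are
independent and identically distributed, with weight at most $t(1-F_*)$
orthogonal to that state. Schumacher compression transmits them, together with
their correlations with all other systems, at rate $(1-F_*)t\log(1/t)+O(t)$. The
receiver undoes the unitaries.

For (c), let $\varphi$ be a purification of $\rho$ on $BB'$. By Uhlmann's
theorem, the sender can turn $\psi$ into an extension of $\sigma$ to $ABB'$ whose
marginal on $BB'$ has weight at least $F(\sigma,\alpha\ot\rho)$ on $\varphi$. She
prepares $\varphi$ at the idle positions and compresses the systems $BB'$.

We turn to the lower bounds. Both rates are $O(t\log(1/t))$ by the above. Take a
code with $Q\le R(t)+t^2$ and error at most $t^2$, and put $\theta=1/\log(1/t)$.
When the references are ignored, this is a code for the states $\sigma_B$ and
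$\rho$, so (\ref{E:zeta}) and (\ref{E:two}) apply. Keeping $A_i$ when
$\Gamma_{u,i}$ is applied extends $\zeta_1$ to a state $\hat\zeta$ that includes
$A$. Its marginal on $AB$ tends to $\sigma$. By (\ref{E:two}) and Lemma
\ref{L:3}(a), the number $q=\Tr\hat\zeta P^\perp$ satisfies
\begin{equation}\label{E:q}
(1-o(1))\,q\log(1/t)\le Q/t+1 .
\end{equation}
If $q<1$, the state $P\hat\zeta P/(1-q)$ has fidelity at least $1-q$ with
$\hat\zeta$, and its marginal on $AB$ is separable. Hence $q\ge1-F_*-o(1)$, and
(b) follows.

For (c), keep $A_i$ in the proof of Lemma \ref{L:5} in the same way. Then
(\ref{E:q}) holds with $Q=R_0(t)$, and the projected state has a marginal of the
form $\alpha\ot\bar\rho$. Since $\bar\rho\to\rho$, this proves (c).

For (a), return to the code used for (b), and suppose that $Q\le Kt$ along a
sequence $t\to0$. Then $q\to0$ by (\ref{E:q}). Let $a_w$ be the marginal on $A$
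of the block $w$ of $\hat\zeta$, and let $\nu(w)$ be the trace of the block $w$
of $\bar\zeta$. We have $\|\hat\zeta-P\hat\zeta P\|_1\le2\sqrt q$. The matrix
$\bigoplus_wa_w\ot|\varphi_w\>\<\varphi_w|-P\hat\zeta P$ is positive and has
trace $q$. Also, $\sum_w\nu(w)\beta_w$ is the average noisy output. Therefore
\begin{equation}\label{E:lim}
\sum_wa_w\ot\beta_w\to\sigma,\qquad\sum_w\nu(w)\beta_w\to\rho .
\end{equation}
Give the idle positions reference systems in a fixed state. The pairs $X_iA_i$
are independent of each other and of $U$, and $Y^n$ is the outcome of a
measurement on $M$. Consequently
\begin{align}
t\sum_wS\big(a_w\|\nu(w)\sigma_A\big)
&\le\frac1n\sum_iI(X_iA_i\wedge Y_1\dots Y_{i-1}|U)\nonumber\\
&\le\frac1nI(X^nA^n\wedge Y^n|U)\le Q .\label{E:cost}
\end{align}
The terms of the three sums over $w$ in (\ref{E:lim}) and (\ref{E:cost}) are
positively homogeneous in $(a_w,\nu(w))$. By Carath\'eodory's theorem for cones,
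we can keep the values of these sums while reducing the number of terms to a
bound that depends only on the dimensions. The remaining $a_w$, $\nu(w)$ and
$\beta_w$ converge along a subsequence. Their limits decompose $\sigma$ and
$\rho$ exactly, and lower semicontinuity of the relative entropy gives
$S_\sep(\sigma\|\rho)\le K$. \qed

\end{document}
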